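# AN INERTIAL HYBRID PROJECTION METHOD WITH BOUNDARY SEARCH FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*We give a hybrid projection method for the nearest solution of a consistent split common fixed point problem with demicontractive operators. It converges strongly if each operator either satisfies the demiclosedness condition or has a fixed point set with nonempty interior. If there is a Slater point and each fixed point set contains a ball through the solution, or through its image, then the convergence is linear, with a bounded number of operator evaluations per iteration. This requires no continuity, demiclosedness or error bound for the operators. With a Slater point and boundaries of class $C^{1,\nu}$, $0<\nu<1$, the error is $O(n^{-(1+3\nu)/(2-2\nu)})$. For this class, in infinite dimension, the number of evaluations is optimal among deterministic methods up to a logarithmic factor. The results apply to the multiple-sets split feasibility problem.*

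**Keywords:** split common fixed point problem, hybrid projection method, inertial method, selection technique, rate of convergence.

**MSC2020:** 47J25, 47H10, 65K10, 90C25.

## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator with adjoint $A^*$, and $I_1=\{1,\dots,s\}$, $I_2=\{1,\dots,t\}$.

Given operators $S_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$, the split common fixed point problem (SCFPP) asks for a point of

$$\Omega:=\Big\{x\in\bigcap_{i\in I_1}Fix(S_i):\ Ax\in\bigcap_{j\in I_2}Fix(T_j)\Big\}.\tag{1}$$

The problem is due to Censor and Segal [5], and Moudafi [11] studied it for demicontractive operators.

Mouktonglang and Suparatulatorn [12] combined the hybrid projection method [7, 13] with an inertial step and with selection of the largest residuals. Their main theorem states strong convergence to $P_\Omega x_1$ when the operators are demicontractive and all $I-S_i$, $I-T_j$ are demiclosed at zero. It gives no rate. For one quasi-nonexpansive operator, Bauschke, Chen and Wang [2] weakened demiclosedness to closedness in the norm topology, at the price of storing all cuts.

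The closest known rates assume exact projections or an error bound for the operators. In Euclidean spaces, Pang [16] proved the rate $O(n^{-1/2})$ for the hybrid method under a linear error bound. Barros et al. [1] obtained $O(n^{-q/(4-2q)})$ for Halpern iterations when the sets are Hölder regular with exponent $q$ and the operator satisfies a quantitative decrease condition. Wang and Pong [18] proved linear and sublinear rates for a Dykstra-type method in finite dimension, using exact projections onto cone reducible sets and a genericity condition on the point to be projected. Methods of CQ type converge linearly under linear regularity [4], but their limit need not be the nearest solution.

We add a one-dimensional search and an averaging step to the method of [12]. Assuming $\Omega\ne\emptyset$, we prove the following.

- Demiclosedness can be dropped for every operator whose fixed point set has an interior point (Theorem 3.1). Each projection involves at most $s+t+2$ half-spaces.
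- If all fixed point sets have interior points, then rates follow from hypotheses on these sets alone (Theorem 3.2). The rate is linear under a Slater condition and a ball condition at the solution. For Hölder regular sets with $C^{1,\nu}$ boundaries, the exponent exceeds that of [1] for every $\nu>0$.
- For $q=1$ and for $q<1/2$, no deterministic method achieves a larger exponent in infinite dimension (Theorem 3.3).

The rates in [1, 16, 18] also apply to sets without interior points, which ours do not.

Several ingredients are borrowed. Searching for a boundary point from an interior point is Veinott's idea [17], and Mhammedi [10] evaluates gauges by bisection. Liu and Grimmer [9] built accelerated methods for smooth sets from exact gauges, normals and given interior points. Our averaging step is a form of Nesterov's inertial step [15], and the summation argument for it comes from Lan's bundle-level method [8]; see [19] for smooth functional constraints. The exponent for $q=1$ is the classical one for Hölder smooth strongly convex minimization [14]. Our centres move by a perceptron-type rule, as in finitely convergent cutter methods [3]. The lower bound adapts the smoothed maximum and the resisting oracle of [6]. The contribution here is to obtain these rates from the values of arbitrary demicontractive operators, with no interior point given. In the linear case, smoothness is needed at one point only and the search has bounded cost.

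## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $B(c,r)$ for a closed ball, $d(x,F)$ for the distance to a set, $a_+=\max\{a,0\}$, and $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. The projection onto a nonempty closed convex set $F$ satisfies

$$\langle x-P_Fx,\,v-P_Fx\rangle\le0\qquad(v\in F).\tag{2}$$

**Definition 2.1.** *Let $\kappa\in[0,1)$. An operator $T:\mathcal H\to\mathcal H$ with $Fix(T)\neq\emptyset$ is $\kappa$-demicontractive if*

$$\langle x-Tx,\,x-v\rangle\ge\frac{1-\kappa}{2}\|x-Tx\|^2\qquad(x\in\mathcal H,\ v\in Fix(T)).\tag{3}$$

*We say that $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

A point $v$ that satisfies (3) for all $x$ is fixed, as one sees by taking $x=v$. Hence $Fix(T)$ is closed and convex.

**Definition 2.2.** *Let $F$ be closed and convex, and let $\bar y\in F$.*

*(a) $F$ satisfies the ball condition at $\bar y$ if $\bar y\in B\subset F$ for some closed ball $B$ of positive radius.*

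*(b) For $0<\nu\le1$, $F$ is of class $C^{1,\nu}$ at $\bar y$ if it coincides near $\bar y$ with $\{\phi\le0\}$, where $\phi$ has a $\nu$-Hölder continuous gradient and $\nabla\phi(\bar y)\neq0$ in case $\phi(\bar y)=0$. For $\nu=0$ no condition is imposed.*

Both conditions hold at interior points. Class $C^{1,1}$ implies the ball condition, by the quadratic upper bound for $\phi$.

Fix a centre $c\in F$ and put

$$y[\tau]:=c+\frac{y-c}{\tau}\quad(\tau>0),\qquad g_F(y):=\inf\{\tau>0:\ y[\tau]\in F\}.$$

The gauge $g_F:\mathcal H\to[0,\infty]$ is convex, is at most $1$ on $F$, and satisfies $g_F(y[\tau])=g_F(y)/\tau$. It is $(1/r)$-Lipschitz if $B(c,r)\subset F$. If a function $\langle\zeta,\cdot-c\rangle$ is at most $1$ on $F$, then it is a minorant of $g_F$.

For $r>0$, let $g$ denote the gauge of $\overline{\operatorname{conv}}(F\cup B(c,r))$. We call a continuous affine function $\ell$ *$h$-tight at $y$*, where $h>0$, if

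$$\ell\le g,\qquad \ell(y)>0,\qquad y[\ell(y)+h]\in F.$$

In this case $\ell\le g\le g_F$ and $g_F(y)\le\ell(y)+h$.

**Lemma 2.1.** *In each statement below, $\ell$ is any function that is $h$-tight at $y$.*

*(a) For all $y'$, we have $g(y')\le\ell(y')+h+2r^{-1}\|y'-y\|$.*

*(b) Let $\bar y\in F$ and $g(\bar y)=1$. If $F$ is of class $C^{1,\nu}$ at $\bar y$, then there are $L,\rho_0>0$, independent of $y,h,\ell$, such that*

$$g(y')\le\ell(y')+2h+L\|y'-y\|^{1+\nu}\qquad\text{for }y,y'\in B(\bar y,\rho_0).$$

*(c) Let $\bar y\in F$ and $g(\bar y)=1$. If $F$ satisfies the ball condition at $\bar y$, then there are $L,\rho_0>0$, independent of $y,h,\ell$, such that*

$$g(y')\le\ell(y')+h+L\rho\|y'-y\|\qquad\text{for }\sqrt h\le\rho\le\rho_0\text{ and }y,y'\in B(\bar y,\rho).$$

*Proof.* An affine minorant of $g$ is $(1/r)$-Lipschitz. So $f:=g-\ell$ is nonnegative, convex and $(2/r)$-Lipschitz, with $f(y)\le h$. This proves (a), and also (b) for $\nu=0$.

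Take a subgradient $\zeta$ of $g$ at $\bar y$. Since $g(c+\tau(\bar y-c))=\tau$ for $\tau>0$, we have $\langle\zeta,\bar y-c\rangle=1$. Thus $\ell^*:=\langle\zeta,\cdot-c\rangle\le g$, and the hyperplane $\{\ell^*=1\}$ supports $F$ at $\bar y$.

(b) Let $\nu>0$. Since $\bar y$ is a boundary point, $\phi(\bar y)=0$, and $\zeta$ is a positive multiple of $\nabla\phi(\bar y)$. Therefore

$$\partial_\tau\phi(\bar y[\tau])\big|_{\tau=1}=-\langle\nabla\phi(\bar y),\bar y-c\rangle<0.$$

By the implicit function theorem, the equation $\phi(v[\tau])=0$ has a $C^1$ solution $\tau(v)$ for $v$ near $\bar y$, and $v[\tau]\notin F$ for $\tau$ slightly below $\tau(v)$. By convexity of $F$, we get $g_F(v)=\tau(v)$. Moreover,

$$\nabla g_F(v)=\frac{\nabla\phi(b)}{\langle\nabla\phi(b),b-c\rangle},\qquad b=v[\tau(v)],$$

so $\nabla g_F$ is $\nu$-Hölder continuous near $\bar y$. For $y,y'$ near $\bar y$ and a suitable $L$, it follows that

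$$\begin{aligned}g(y')\le g_F(y')&\le2g_F(y)-g_F(2y-y')+L\|y'-y\|^{1+\nu}\\&\le2\ell(y)+2h-\ell(2y-y')+L\|y'-y\|^{1+\nu}.\end{aligned}$$

Since $2\ell(y)-\ell(2y-y')=\ell(y')$, this is (b).

(c) Let $B$ be the ball in Definition 2.2, with radius $\varrho$. The hyperplane $\{\ell^*=1\}$ is tangent to $B$ at $\bar y$. For $v$ near $\bar y$, the point $v^*=v[\ell^*(v)]$ lies in this hyperplane, so $d(v^*,B)\le\|v^*-\bar y\|^2/(2\varrho)$. Also $\|v^*-\bar y\|=O(\|v-\bar y\|)$. Hence there is $K$ such that, for $v$ near $\bar y$,

$$g(v)=\ell^*(v)g(v^*)\le\ell^*(v)\big(1+d(v^*,B)/r\big)\le\ell^*(v)+K\|v-\bar y\|^2.$$

For small $\rho$ and $\|e\|=2\rho$, this and $\ell^*\le g$ give $g(y+e)+g(y-e)\le2g(y)+18K\rho^2$. As $f\ge0$, we obtain

$$f(y+e)\le2h+18K\rho^2\le(2+18K)\rho^2.$$

The point $y'$ lies on a segment from $y$ to such a point $y+e$. Convexity yields $f(y')\le h+(1+9K)\rho\|y'-y\|$. □

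## 3. Main results

The standing hypothesis is that $S_i$ is $\beta_i$-demicontractive, $T_j$ is $\mu_j$-demicontractive, and $\Omega\neq\emptyset$. Put $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$. To treat both families at once, let $J=\{1,\dots,s+t\}$ and

$$(A_i,G_i)=(I,S_i)\ \ (i\in I_1),\qquad(A_{s+j},G_{s+j})=(A,T_j)\ \ (j\in I_2),\qquad F_i=Fix(G_i).$$

For the initial point $x_1$, we write

$$\bar z=P_\Omega x_1,\qquad R=\|x_1-\bar z\|,\qquad\delta(x)=\max_{i\in J}d(A_ix,F_i).$$

For each $i\in J$, the method stores a centre $c_i$, a number $r_i>0$ and an affine function $\ell_i$. The centre is a guess at an interior point of $F_i$, and the notation $y[\tau]$ refers to the current centre. We omit the index $i$ in the following two routines.

**Test of a point $u$.** If $Gu=u$, then $u$ is *accepted*. Otherwise put $a=(u-Gu)/\|u-Gu\|$.

- If $\langle a,u-c\rangle\ge r$, then $u$ is *rejected*, and we define $\ell^u(v)=\langle a,v-c\rangle/\langle a,u-c\rangle$.
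- If $\langle a,u-c\rangle<r$, then *the centre moves*: replace $(c,r,\ell)$ by $\big(c-ra,\ r/(1+r),\ 0\big)$.

**Search at $y$ with parameters $\sigma,h>0$.** Put $\tau_j=\max\{\sigma,\ell(y)\}+jh$ and $u_j=y[\tau_j]$ for $j\ge0$. Test $c$, and then test $u_0$. If $u_0$ is accepted, stop. Otherwise test $u_1,u_2,u_4,\dots$ until one is accepted. Bisect between the last two indices to find $j$ such that $u_j$ is rejected and $u_{j+1}$ is accepted. Replace $\ell$ by $\ell^{u_j}$; we then say that the operator is *selected*. The search is abandoned as soon as the centre moves.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in\mathcal H_1$, a bounded real sequence $\{\theta_n\}$, numbers $\eta_n\ge0$ with $\eta_n\to0$, and $\gamma\in(0,\min\{1-\beta,1-\mu\}]$. Set $w_1=x_1$, $(c_i,r_i,\ell_i)=(A_ix_1,1,0)$ for $i\in J$, and $n=m=k=1$.

**Step 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$. Choose $i_n\in I_1$ maximizing $\|z_n-S_iz_n\|$ and $j_n\in I_2$ maximizing $\|(I-T_j)Az_n\|$. Set

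$$d_n=z_n-S_{i_n}z_n+A^*(I-T_{j_n})Az_n,\qquad\xi_n=\big(\|z_n-S_{i_n}z_n\|^2+\|(I-T_{j_n})Az_n\|^2\big)^{1/2},$$

$$C_n=\{v\in\mathcal H_1:\ 2\langle d_n,z_n-v\rangle\ge\gamma\xi_n^2-\eta_n\}.$$

**Step 2.** Put $\alpha_n=2/(k+1)$ and $p_n=(1-\alpha_n)w_n+\alpha_nx_n$. For each $i\in J$, search at $A_ip_n$ with $\sigma=m/(m+1)$ and $h=h_n:=2^{-m}k^{-2}$. Then set

$$D_n=\{v\in\mathcal H_1:\ \ell_i(A_iv)\le1\text{ for all }i\in J\}.$$

**Step 3.** With $Q_n=\{v\in\mathcal H_1:\langle x_1-x_n,v-x_n\rangle\le0\}$, compute

$$x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_1,\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_nx_{n+1}.$$

**Step 4.** For each $i\in J$, test $(A_iw_{n+1})[1+2^{-m}]$. If all these points are accepted, replace $(m,k)$ by $(m+1,1)$. Otherwise replace $k$ by $k+1$. Increase $n$ by one and return to **Step 1**.

---

The iterations with a given value of $m$ form *stage $m$*, and $n_m$ denotes the first of them. For $k\ge2$ we have $p_n=w_n+\frac{k-2}{k+1}(w_n-w_{n-1})$, which is Nesterov's inertial step.

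**Remark 3.1.** For $\eta_n=0$, the set $C_n$ is the cut of [12]. There the tolerance is written as $\|w-v\|\le\|z-v\|+\eta$, which need not define a convex set. For example, with $z=-w=(1,0)$ and $\eta=1$, it holds at $v=(1,\pm2)$ but not at $v=(1,0)$. We therefore place the tolerance in the linear inequality.

**Lemma 3.1.** *Fix $i\in J$.*

*(a) Every search is finite, and $\ell<1$ on $F$ at all times.*

*(b) The centres form a bounded set. If $\operatorname{int}F\ne\emptyset$, then the centre moves only finitely often.*

*(c) Suppose that the centre no longer moves. Then $c\in F$. Let $g$ be the gauge of $\overline{\operatorname{conv}}(F\cup B(c,r))$. Then $\ell\le g$, and every tested point $u$ with $g(u)<1$ is accepted. A search at $y$ has one of two outcomes:*

- *it stops after two tests, and $y[\sigma]\in F$;*
- *the operator is selected, the new $\ell$ is $h$-tight at $y$, and the number of tests is at most*

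$$4+2\log_2\Big(1+\frac{g(y)-\ell^-(y)}{h}\Big),\tag{4}$$

*where $\ell^-$ is the function stored before the search. The first outcome occurs if $g(y)<\sigma$, and the second if $g(y)>\sigma$.*

*Proof.* If $u\notin F$, then (3) gives

$$\langle a,v-u\rangle<0\qquad(v\in F).\tag{5}$$

(a) By (5), we have $\ell^u<1$ on $F$ for every rejected $u$. A rejected $u_j$ satisfies $r\le\|u_j-c\|=\|y-c\|/\tau_j$, so the doubling ends.

(b) Let $B(v,\varrho)\subset F$ with $\varrho\ge0$. At a move, applying (5) to $v+\varrho a$ gives $\langle a,v-c\rangle<r-\varrho$. Thus

$$\|c-ra-v\|^2\le\|c-v\|^2+3r^2-2\varrho r.$$

The successive values of $r$ are $1,\frac12,\frac13,\dots$. Summing with $\varrho=0$ proves boundedness. Summing with $\varrho>0$ excludes infinitely many moves.

(c) The centre is tested in every search and cannot be rejected, so $c\in F$. For rejected $u$, the function $\ell^u$ is at most $1$ on $F\cup B(c,r)$. Hence $\ell^u\le g$ and $g(u)\ge\ell^u(u)=1$. This proves the first assertions.

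If $\tau_0=\ell^-(y)$, then $\ell^-(u_0)=1$, so $u_0\notin F$ by (a). Thus acceptance of $u_0$ means that $\tau_0=\sigma$ and $y[\sigma]\in F$, whence $g(y)\le\sigma$. If $g(y)<\sigma$, then $g(u_0)<1$, and $u_0$ is accepted.

If $u_0$ is rejected, the new function satisfies $\ell(y)=\tau_j$ and $y[\tau_j+h]\in F$, so it is $h$-tight at $y$. The search uses at most $4+2\log_2(1+j)$ tests, and $jh=\tau_j-\tau_0\le g(y)-\ell^-(y)$. □

**Theorem 3.1.** *Suppose that, for each $i\in J$, either $I-G_i$ is demiclosed at zero or $\operatorname{int}F_i\neq\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\bar z=P_\Omega x_1$.*

*Proof.* Put $\Delta_n=R^2-\|x_n-x_1\|^2$.

**Claim 1.** *The sequence is well defined, and*

$$\|x_n-\bar z\|^2\le\Delta_n,\qquad\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1}.\tag{6}$$

For $v\in\Omega$, inequality (3) gives

$$2\langle d_n,z_n-v\rangle=2\langle z_n-S_{i_n}z_n,z_n-v\rangle+2\langle(I-T_{j_n})Az_n,Az_n-Av\rangle\ge\gamma\xi_n^2.$$

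So $\Omega\subset C_n$. Lemma 3.1(a) gives $\Omega\subset D_n$. Since $Q_1=\mathcal H_1$, induction and (2) give $\Omega\subset Q_n$. Every $v\in Q_n$ satisfies $\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2$. Taking $v=\bar z$ and $v=x_{n+1}$ proves (6).

In particular, $\{\Delta_n\}$ is nonincreasing, $\{x_n\}$ is bounded, and $x_{n+1}-x_n\to0$. At the $k$-th iteration $n=n_m+k-1$ of stage $m$, we have

$$w_{n+1}=\frac{2}{k(k+1)}\sum_{j=1}^kj\,x_{n_m+j},\qquad w_{n+1}-p_n=\alpha_n(x_{n+1}-x_n).\tag{7}$$

Since also $p_{n_m}=x_{n_m}$, it follows that

$$\|w_{n+1}-x_1\|\le\|x_{n+1}-x_1\|,\qquad p_n,\,w_{n+1}\in B\big(\bar z,\sqrt{\Delta_{n_m}}\big).\tag{8}$$

**Claim 2.** *If $I-G_i$ is demiclosed at zero, then $A_ix\in F_i$ for all $x\in\omega_w(x_n)$.*

Claim 1 gives $z_n-x_n\to0$ and $z_n-x_{n+1}\to0$. Since $x_{n+1}\in C_n$,

$$\gamma\xi_n^2\le2\sqrt{1+\|A\|^2}\;\xi_n\|z_n-x_{n+1}\|+\eta_n.$$

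Hence $\xi_n\to0$. The choice of $i_n$ and $j_n$ gives $(I-G_i)A_iz_n\to0$, and demiclosedness applies.

**Claim 3.** *Suppose that some stage never ends and that $\operatorname{int}F_i\neq\emptyset$. Let $g_i$ be the gauge in Lemma 3.1(c). Then $\limsup_n g_i(A_iw_n)\le1$ and $d(A_iw_n,F_i)\to0$.*

Take $n$ so large that the centre no longer moves. Since $x_{n+1}\in D_n$ and $\ell_i\le g_i$, the function stored after Step 2 satisfies

$$\ell_i(A_iw_{n+1})-1\le(1-\alpha_n)\big(g_i(A_iw_n)-1\big).\tag{9}$$

Put $e_n=(g_i(A_iw_n)-1)_+$. If $G_i$ is selected, then (7), (9) and Lemma 2.1(a) give

$$e_{n+1}\le(1-\alpha_n)e_n+h_n+2r_i^{-1}\|A_i\|\,\alpha_n\|x_{n+1}-x_n\|.$$

If it is not selected, then $g_i(A_ip_n)<1$, and the same inequality follows from Lipschitz continuity. Multiplying by $k(k+1)$, we get $k(k+1)e_{n+1}\le(k-1)ke_n+o(k)$. Summation shows that $e_n\to0$.

In either outcome of the search at $y=A_ip_n$, we have $y[\tau]\in F_i$ for some $\tau\le\tau':=\max\{1,g_i(y)+h_n\}$. Since $c_i\in F_i$, also $y[\tau']\in F_i$. Therefore

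$$d(A_ip_n,F_i)\le\big(g_i(A_ip_n)+h_n-1\big)_+\|A_ip_n-c_i\|.$$

As $p_n-w_{n+1}\to0$ and $h_n\to0$, the claim follows.

**Claim 4.** *The sequence $\{w_n\}$ has a weak cluster point in $\Omega$.*

If stage $m-1$ ends, then Step 4 and Lemma 3.1(b) give

$$\delta(w_{n_m})\le2^{1-m}\max_{i\in J}\|A_iw_{n_m}-c_i\|=O(2^{-m}).\tag{10}$$

The function $\delta$ is weakly lower semicontinuous, so (10) proves the claim when every stage ends.

Suppose that some stage never ends, and let $w\in\omega_w(w_n)$. If $\operatorname{int}F_i\ne\emptyset$, then $A_iw\in F_i$ by Claim 3. Otherwise Claim 2 applies. By (7), for each $b\in\mathcal H_1$ there is $x\in\omega_w(x_n)\subset A_i^{-1}F_i$ with

$$\langle b,w\rangle\le\limsup_n\langle b,x_n\rangle=\langle b,x\rangle.$$

So $w$ cannot be strictly separated from the closed convex set $A_i^{-1}F_i$, and again $A_iw\in F_i$.

**Claim 5.** *$x_n\to\bar z$.*

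For the point $w$ in Claim 4, (8) gives $R\le\|w-x_1\|\le\lim_n\|x_n-x_1\|$. Thus $\Delta_n\to0$, and (6) completes the proof. □

**Remark 3.2.** The alternative in Theorem 3.1 cannot be omitted, whatever deterministic method is used. Fix a unit vector $e\in\ell^2$. At the $n$-th distinct query point $u$, choose a unit vector $v_n$ orthogonal to $e,u,v_1,\dots,v_{n-1}$, and answer $Su=u+2^{-n}v_n$. At all other points, define $S^\pm$ to equal $b^\pm:=\pm e+\sum_n2^{-n}v_n$. Both operators satisfy (3) with $\kappa=0$, and $Fix(S^\pm)=\{b^\pm\}$. The method produces the same iterates for both.

For rates we use the following condition on the sets, with $0<q\le1$: there is $\Lambda$ such that

$$R^2-\|x-x_1\|^2\le\Lambda\,\delta(x)^q\qquad(x\in B(x_1,R)).\tag{$M_q$}$$

The left side is at most $2R\,d(x,\Omega)$. So $(M_q)$ follows from Hölder regularity of the sets, that is, from $d(x,\Omega)=O(\delta(x)^q)$ on this ball.

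A *Slater point* is a point $\hat x$ with $B(A_i\hat x,\varrho)\subset F_i$ for all $i\in J$ and some $\varrho>0$. If one exists, then $(\varrho x+\delta(x)\hat x)/(\varrho+\delta(x))\in\Omega$ by convexity. Hence $d(x,\Omega)\le\delta(x)\|x-\hat x\|/\varrho$, and $(M_1)$ holds.

**Theorem 3.2.** *Suppose that $\operatorname{int}F_i\ne\emptyset$ for all $i\in J$ and that $(M_q)$ holds. Let $\{x_n\}$ be generated by Algorithm 3.1.*

*(i) If $q=1$ and each $F_i$ satisfies the ball condition at $A_i\bar z$, then $\|x_n-\bar z\|=O(\vartheta^n)$ for some $\vartheta\in(0,1)$. Moreover, the number of operator evaluations per iteration is bounded.*

*(ii) If each $F_i$ is of class $C^{1,\nu}$ at $A_i\bar z$, where $0\le\nu\le1$ and $q\nu<1$, then*

$$\|x_n-\bar z\|=O(n^{-\lambda}),\qquad\lambda=\frac{q(1+3\nu)}{4-2q(1+\nu)}.\tag{11}$$

*Moreover, the error stays below $\varepsilon$ after $O(\varepsilon^{-1/\lambda}\log(1/\varepsilon))$ operator evaluations.*

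*The constants, including $\vartheta$, may depend on the problem and on the run.*

*Proof.* By Lemma 3.1(b), all centres eventually stop moving. Let $g_i$ be the corresponding gauges.

**Claim 1.** *Every stage ends, and $\Delta_{n_m}=O(2^{-mq})$.*

If stage $m$ never ended, Claim 3 of Theorem 3.1 would give $g_i(A_iw_{n+1})<1+2^{-m}$ for all $i$ and all large $n$. By Lemma 3.1(c), all points in Step 4 would then be accepted, a contradiction. Now (8), $(M_q)$ and (10) give

$$\Delta_{n_m}\le R^2-\|w_{n_m}-x_1\|^2\le\Lambda\,\delta(w_{n_m})^q=O(2^{-mq}).$$

Choose $K_0\ge1$ such that $\rho_m:=K_02^{-mq/2}\ge\|A_i\|\sqrt{\Delta_{n_m}}$ for all $i$ and $m$. For $n$ in stage $m$, (8) gives

$$A_ip_n,\ A_iw_{n+1},\ A_ip_{n+1}\in B(A_i\bar z,\rho_m).\tag{12}$$

Call $i$ *active* if $g_i(A_i\bar z)=1$. From now on, $m$ is sufficiently large and $n$ lies in stage $m$. If $i$ is not active, then (12) gives $g_i(A_ip_n)<m/(m+1)$ and $g_i(A_iw_{n+1})<1$. Its search therefore takes two tests, and its point in Step 4 is accepted.

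In case (i) we put $\nu=0$ for the rest of the proof.

**Claim 2.** *There is $L$ such that, for active $i$, the function $\ell_i$ stored in iteration $n$ satisfies*

$$g_i(y')\le\ell_i(y')+2h_n+L_m\|y'-A_ip_n\|^{1+\nu}\qquad(y'\in B(A_i\bar z,\rho_m)),\tag{13}$$

*where $L_m=L\rho_m$ in case (i) and $L_m=L$ in case (ii).*

By (12), we have $g_i(A_ip_n)\ge1-\rho_m/r_i>m/(m+1)$. So $G_i$ is selected, and $\ell_i$ is $h_n$-tight at $A_ip_n$. Since $h_n\le2^{-m}\le\rho_m^2$, inequality (13) follows from Lemma 2.1(c) in case (i) and from Lemma 2.1(b) in case (ii).

Put $\Theta_m=1+2^mL_m\rho_m^{1+\nu}$, and let $N_m=n_{m+1}-n_m$ be the length of stage $m$.

**Claim 3.** *$N_m=O\big(\Theta_m^{2/(1+3\nu)}\big)$.*

Fix an active $i$. For $k\le N_m$, put

$$E_k=g_i(A_iw_{n_m+k})-1,\qquad\chi_k=\|A_i(x_{n_m+k}-x_{n_m+k-1})\|.$$

By (7), (9) and (13), for $k\geq1$,

$$E_k\le\frac{k-1}{k+1}E_{k-1}+\frac{2^{1-m}}{k^2}+L_m\Big(\frac{2\chi_k}{k+1}\Big)^{1+\nu}.$$

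Hence

$$k(k+1)E_k\le(k-1)kE_{k-1}+2^{2-m}+4L_mk^{1-\nu}\chi_k^{1+\nu}.$$

By (6), we have $\sum_{j=1}^k\chi_j^2\le\rho_m^2$. Hölder's inequality then gives $\sum_{j=1}^k\chi_j^{1+\nu}\le k^{(1-\nu)/2}\rho_m^{1+\nu}$. Summing, we obtain

$$2^mE_k\le\frac4k+4\Theta_mk^{-(1+3\nu)/2}.$$

The right side is less than $1$ once $k>8$ and $k\ge(8\Theta_m)^{2/(1+3\nu)}$. At such an iteration, all points in Step 4 are accepted, and the stage ends.

**Claim 4.** *Iteration $n+1$ uses $O(1+\log\Theta_m)$ operator evaluations.*

Only the searches for active indices need to be counted. By (12) and (13), the function stored in iteration $n$ satisfies

$$g_i(A_ip_{n+1})-\ell_i(A_ip_{n+1})\le2^{1-m}+L_m(2\rho_m)^{1+\nu}\le2^{2-m}\Theta_m.$$

Also $h_{n+1}\ge2^{-m-1}N_m^{-2}$, whether or not a new stage begins at $n+1$. By (4), the search uses at most $4+2\log_2(1+8N_m^2\Theta_m)$ tests. The claim now follows from Claim 3.

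**Claim 5.** *Statements (i) and (ii) hold.*

By (6) and Claim 1, we have $\|x_n-\bar z\|=O(2^{-mq/2})$ in stage $m$ and in all later stages.

In case (i), $\Theta_m=1+LK_0^2$ is constant. So the stage lengths and the numbers of evaluations per iteration are bounded. Thus $n=O(m)$, which gives linear convergence.

In case (ii), $\Theta_m=O(2^{m(1-q(1+\nu)/2)})$, so $N_m=O(2^{mq/(2\lambda)})$. Summing over the stages gives $n=O(2^{mq/(2\lambda)})$, and (11) follows. The first $m$ stages use $O(m2^{mq/(2\lambda)})$ evaluations. Taking $m=(2/q)\log_2(1/\varepsilon)+O(1)$ completes the proof. □

**Remark 3.3.** The algorithm is not given $q$, $\nu$, the balls or a Slater point. If all $F_i$ have interior points, both proofs remain valid with $C_n=\mathcal H_1$. In that case $\beta$ and $\mu$ are not needed either.

The method of [12] can fail under the hypotheses of Theorem 3.2(i). On $\mathbb R$, take $s=t=1$ and $A=T_1=I$. Let $S_1x=\min\{x,0\}$ for $x\le1$ and $S_1x=(x+1)/2$ for $x>1$. Then $S_1$ is $0$-demicontractive and $\Omega=(-\infty,0]$. With $x_1=2$ and $\theta_n=\eta_n=0$, that method gives $x_{n+1}=x_n-\gamma(x_n-1)/4$, which tends to $1\notin\Omega$.

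We next show that the exponent (11) is sharp for $q=1$ and for $q<1/2$. Here a *deterministic method* knows all the data except $S_1$. It chooses each query point from the previous values of $S_1$, and it returns a point $\hat x_n$ after $n$ evaluations.

**Theorem 3.3.** *Let $0<\nu\le1$, $q\in(0,\frac12)\cup\{1\}$ and $q\nu<1$, and let $\lambda$ be as in (11). Let $\mathcal H_1=\mathcal H_2$ be separable and infinite dimensional, with $s=t=1$, $A=I$ and $x_1=0$. There is a metric projection $T_1$ with the following property. For every deterministic method there is a continuous $0$-demicontractive $S_1$, with $I-S_1$ demiclosed at zero, such that the hypotheses of Theorem 3.2(ii) hold and*

$$\|\hat x_n-\bar z\|\ge\tfrac1{10}(4n)^{-\lambda}\qquad\text{for all }n\ge1.$$

*Proof.* For $N\in\{2,4,8,\dots\}$, put

$$a_N=N^{-\lambda-3/2},\qquad b^N=a_N(N,N-1,\dots,1),\qquad\Sigma_N=\Big\{\pi\in\mathbb R^N:\ \pi\ge0,\ \sum_k\pi_k\le a_N^\nu\Big\}.$$

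On the Hilbert sum $E=\bigoplus_N\mathbb R^N$, define $\psi(u)=\sum_N\psi_N(u^N)$, where

$$\psi_N(v)=\max_{\pi\in\Sigma_N}\Big\{\langle\pi,b^N-v\rangle-\tfrac12a_N^{1-\nu}\|\pi\|^2\Big\}.$$

Each $\psi_N$ is convex and nonnegative, and it vanishes exactly on $\{v\ge b^N\}$. Its gradient is

$$\nabla\psi_N(v)=-P_{\Sigma_N}\big(a_N^{\nu-1}(b^N-v)\big).\tag{14}$$

**Claim 1.** *$\nabla\psi$ is bounded and $\nu$-Hölder continuous. If $u^N_k=0$ for all $N$ and all $k>n$, then $(\nabla\psi(u))^N_k=0$ for all $N$ and all $k>n+1$.*

By (14), $\nabla\psi_N$ is bounded by $a_N^\nu$ and is $a_N^{\nu-1}$-Lipschitz. Since $\sum_Na_N^\nu<\infty$, the function $\psi$ is finite and continuously differentiable, with bounded gradient. For $\nu=1$, the gradient is $1$-Lipschitz, because the blocks are orthogonal. For $\nu<1$ and $\epsilon=\|u-u'\|$,

$$\|\nabla\psi(u)-\nabla\psi(u')\|\le\sum_{a_N\ge\epsilon}a_N^{\nu-1}\epsilon+\sum_{a_N<\epsilon}2a_N^\nu=O(\epsilon^\nu).$$

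The projection $\pi$ in (14) is obtained by subtracting a common number from all coordinates and taking positive parts. So $\pi_k>0$ with $k>n+1$ would force $\pi_{n+1}\ge\pi_k+a_N^\nu>a_N^\nu$, which is impossible. This proves Claim 1.

Write $\mathcal H_1=\mathbb R\oplus X$, where $X=\bigoplus_NX_N$ and each $X_N$ is infinite dimensional. For a linear isometry $W:E\to X$ and a constant $f_0$, set

$$f(\tau,x)=f_0+\psi(W^*x)-\tau,\qquad S_1z=z-\frac{f(z)_+}{\|\nabla f(z)\|^2}\nabla f(z).$$

Since $\|\nabla f\|\ge1$, the operator $S_1$ is continuous. By convexity of $f$, it satisfies (3) with $\kappa=0$. Its fixed point set $F_1=\{f\le0\}$ has interior points and is of class $C^{1,\nu}$ everywhere. Finally,

$$d(z,F_1)\le f(z)_+\le\sup\|\nabla f\|\cdot\|z-S_1z\|,$$

so $I-S_1$ is demiclosed at zero.

**Claim 2.** *One can choose $f_0$ and $T_1$, independently of $W$, so that $(M_q)$ holds and the $X$-component of $\bar z$ is $W\bar u$, where $\bar u^N\ge b^N/2$ for all $N$.*

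Let $q=1$. Then $a_N^{\nu-1}=N^2$. The vector $\bar u^N=\frac{N^2}{N^2+1}b^N$ lies in $\Sigma_N$, and (14) gives $\nabla\psi(\bar u)=-\bar u$. Take $f_0=1-\psi(\bar u)$ and $T_1=I$. At $z=(1,W\bar u)$ we have $f(z)=0$ and $\nabla f(z)=-z$, so $z=\bar z$. A Slater point exists, and hence $(M_1)$ holds.

Let $q<\frac12$. Take $f_0=0$, let $T_1$ be the projection onto $\{\tau\le0\}$, and put $\bar u^N=b^N$. Then $\Omega=\{(0,x):W^*x\ge\bar u\}$ and $\bar z=(0,W\bar u)$. Let $z=(\tau,x)$ and $u=W^*x$. Since $f$ is Lipschitz, $\psi(u)=f(z)+\tau=O(\delta(z))$. Define

$$\epsilon_N=\big(1-\|u^N\|^2/\|b^N\|^2\big)_+\in[0,1].$$

If $\epsilon_N>0$, then $\langle b^N,b^N-u^N\rangle\ge\epsilon_N\|b^N\|^2/2$. Insert $\pi=\epsilon_Na_N^{\nu-1}b^N/(2N^2)\in\Sigma_N$ in the definition of $\psi_N$. Using $a_N^2N^3/3\le\|b^N\|^2\le a_N^2N^3=N^{-2\lambda}$, we get

$$\psi(u)\ge\frac{\epsilon_N^2a_N^{\nu-1}\|b^N\|^2}{8N^2}\ge\frac{\epsilon_N^2a_N^{1+\nu}N}{24}=\frac{\epsilon_N^2N^{-2\lambda/q}}{24}.$$

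Therefore

$$R^2-\|z\|^2\le\sum_N\epsilon_N\|b^N\|^2\le\sum_NN^{-2\lambda}\min\big\{1,\,5N^{\lambda/q}\psi(u)^{1/2}\big\}=O(\psi(u)^q).$$

For the last step, when $\psi(u)>0$, split the sum at $N=\psi(u)^{-q/(2\lambda)}$. Both parts are bounded by geometric sums, since $\lambda/q>2\lambda$. This proves $(M_q)$.

**Claim 3.** *$W$ can be chosen so that the lower bound holds.*

We construct the images $v_{N,k}\in X_N$ of the basis vectors of $E$ while the method runs. When the $k$-th query is made, choose for every $N\ge k$ a unit vector $v_{N,k}\in X_N$ orthogonal to $v_{N,1},\dots,v_{N,k-1}$, to the first $k$ query points, and to $\hat x_1,\dots,\hat x_{k-1}$.

The $k$-th query point is then orthogonal to all $v_{N,j}$ with $j\ge k$. By Claim 1, the value of $S_1$ there depends only on vectors already chosen. So the construction is consistent.

The point $\hat x_n$ is orthogonal to $v_{N,k}$ for all $k>n$. Choose $N$ with $2n\le N<4n$. Claim 2 gives

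$$\|\hat x_n-\bar z\|^2\ge\sum_{k>N/2}(\bar u_k^N)^2\ge\frac{a_N^2}{4}\sum_{j=1}^{N/2}j^2\ge\frac{N^{-2\lambda}}{96},$$

which proves the theorem. □

## 4. Multiple-sets split feasibility problem

Let $U_i\subset\mathcal H_1$ $(i\in I_1)$ and $V_j\subset\mathcal H_2$ $(j\in I_2)$ be closed and convex. The multiple-sets split feasibility problem asks for a point of

$$\Phi:=\Big\{x\in\bigcap_{i\in I_1}U_i:\ Ax\in\bigcap_{j\in I_2}V_j\Big\},$$

which we assume to be nonempty. Metric projections are $0$-demicontractive and satisfy the demiclosedness condition. Theorems 3.1 and 3.2 therefore give the following result.

**Theorem 4.1.** *Run Algorithm 3.1 with $S_i=P_{U_i}$, $T_j=P_{V_j}$ and $\gamma\in(0,1]$. Then $x_n\to\bar z=P_\Phi x_1$. Suppose in addition that some $\hat x\in\bigcap_i\operatorname{int}U_i$ satisfies $A\hat x\in\bigcap_j\operatorname{int}V_j$.*

*(i) If each $U_i$ satisfies the ball condition at $\bar z$ and each $V_j$ satisfies it at $A\bar z$, then the convergence is linear, with a bounded number of projections per iteration.*

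*(ii) If the sets are of class $C^{1,\nu}$ at these points, where $0\le\nu<1$, then $\|x_n-\bar z\|=O\big(n^{-(1+3\nu)/(2-2\nu)}\big)$.*

Balls and half-spaces satisfy the ball condition everywhere. For such sets with a Slater point, (i) holds for every $x_1$. The next example, in the spirit of the slow examples in [16], shows that the method of [12] lacks this property.

**Example 4.1.** In $\mathbb R^2$, take $A=I$, $V_1=\mathbb R^2$, $U_i=\{v:\langle v,e_i\rangle\le0\}$ for $i=1,2$, and $x_1=(1,1)$. Then $\bar z=0$. Consider any nonterminating run of [12, Algorithm 4.1] with $\eta_n=0$. We claim that $\sum_n\|x_n-\bar z\|=\infty$, whatever the inertial parameters.

That algorithm computes $x_{n+1}=P_{C_n\cap Q_n}x_1$, where $Q_1=\mathbb R^2$ and

$$C_n=\{v:\langle v,e_{i_n}\rangle\le(1-\gamma/2)\langle z_n,e_{i_n}\rangle\},\qquad Q_{n+1}=\{v\in Q_n:\langle x_1-x_{n+1},v-x_{n+1}\rangle\le0\}.$$

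Here $\langle z_n,e_{i_n}\rangle>0$, so $C_n$ contains a neighbourhood of $0$ and a whole coordinate axis. Since $Q_{n+1}\supset C_n\cap Q_n$, each $Q_n$ is a neighbourhood of $0$. In particular $\|x_{n+1}-x_1\|<\sqrt2$, so the run with $\theta_n=0$ never terminates.

Suppose that $\sum_n\|x_n\|<\infty$. Choose $n_0$ with $\|x_n\|<1$ for $n\ge n_0$, and $a_{n_0}\in(0,1]$ with $a_{n_0}e_1,a_{n_0}e_2\in Q_{n_0}$. If $a_ne_1,a_ne_2\in Q_n$, then one of these points also lies in $C_n$. By (2) and the definition of $x_{n+1}$,

$$\langle x_1-x_{n+1},x_{n+1}\rangle\ge a_n(1-\|x_{n+1}\|),\qquad\|x_{n+1}-x_1\|^2\le1+(1-a_n)^2.$$

The first inequality shows that $a_{n+1}e_1,a_{n+1}e_2\in Q_{n+1}$ for

$$a_{n+1}=a_n\frac{1-\|x_{n+1}\|}{1+\|x_{n+1}\|}.$$

Summability gives $\inf_na_n>0$. The second inequality then contradicts $x_n\to0$.

## 5. Conclusions

Algorithm 3.1 converges strongly under the hypotheses of [12], and demiclosedness is unnecessary for operators whose fixed point sets have interior points. When all the sets have interior points and $(M_q)$ holds, their geometry yields a rate for arbitrary demicontractive operators. With a Slater point and the ball condition at the solution, this rate is linear in the number of evaluations.

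The analysis assumes that the equation $G_iu=u$ can be tested exactly. We have not proved optimality of (11) for $1/2\le q<1$, nor decided whether the logarithmic factor in Theorem 3.2(ii) is necessary.
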